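# Exact randomization inference and sensitivity analysis after optimal matching on any distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matched observational studies are usually analyzed by permuting treatment within matched sets, although a permuted treatment vector might have produced different sets ($Z$-dependence). The existing exact correction covers pair matching on a single score and has no sensitivity analysis. We show that it cannot be extended directly: with three covariates its p-value is NP-hard even to approximate. We then give a polynomial-time procedure for every covariate distance, covering optimal pair, multiple-control and full matching as well as greedy and finely balanced pair matching. It leaves the match unchanged and reveals treatments until what remains is exactly a stratified experiment. Tests and sensitivity bounds are then valid in finite samples, conditionally on the match. For squared Mahalanobis distance we also determine what conditioning costs. After pair matching, no conditional test can detect effects confined to the interior of the region where controls are exhausted, while our procedure retains a positive fraction of the pairs wherever controls are in surplus. After full matching it does so everywhere. When controls are abundant, it attains the largest power available to any conditional test after pair matching.

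*Keywords:* matching, causal inference, permutation test, sensitivity analysis, optimal transport, computational complexity.

## 1 Introduction

In a stratified randomized trial the strata are chosen first, and treatment is then assigned independently within each of them. Matching tries to recover this structure from observational data. The standard tools for analyzing a matched study, including permutation tests and sensitivity analyses for hidden bias, all rest on it (Rosenbaum 2002).

However, matching reverses the order of events, since the sets are built after treatment has been observed. Given that a particular match was selected, many within-set permutations are impossible, and assignments in different sets are dependent. Pimentel and Yu (2024) characterized the correct conditional distribution for optimal pair matching on a univariate score, and called the resulting test match-adaptive. They left open sensitivity analysis, multivariate distances, multiple controls, full matching and balance constraints.

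We give one procedure, *certified randomization inference*, that handles all five. We first show that a new approach is needed, because the multivariate match-adaptive p-value is NP-hard to approximate (Proposition 1). Our procedure clones each matched set once for each way of assigning treatment in it, and rematches the clones. It reveals treatments in the sets that cause trouble, and stops when the clones reproduce the original match. Our main result is that the remaining assignments are then exactly independent across sets, with the usual probabilities (Proposition 2). For Mahalanobis pair matching these probabilities may be estimated from the same sample, in any fixed dimension (Proposition 3). Finally, we identify where in covariate space any conditional test can have power and how much it can have, and we compare our procedure with both limits (Propositions 4 and 5).

## 2 Background and literature review

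**2.1 Randomization inference after inexact matching.** Optimal pair and full matching were introduced by Rosenbaum (1989, 1991). Sävje (2022) showed that pair matching can be inconsistent when propensity scores exceed one half, and Guo and Rothenhäusler (2023) showed that the paired permutation test can then fail. Jin (2026) proved that, with smooth models and propensity scores below one half, the test is asymptotically valid after optimal quadratic matching on at most three covariates, and that it can fail with four. Li (2024) justified the usual sensitivity calculation for general matching algorithms by treating potential outcomes, rather than treatments, as the source of randomness. Our validity guarantee holds in finite samples, in any dimension, for arbitrary fixed outcomes.

**2.2 Addressing $Z$-dependence.** Pashley et al. (2021) pointed out that a conditional analysis must account for the matching algorithm. Pimentel and Huang (2024) named the problem, and developed non-uniform permutation probabilities and a sensitivity analysis for matched sets regarded as fixed. The closest earlier work is Pimentel and Yu (2024), whose algorithm relies on the ordering of the real line and can take exponential time.

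**2.3 Conditioning on more than is required.** A randomization test remains valid within each cell of a partition of the assignment space (Zhang and Zhao 2023). Extra conditioning has been used to make tests tractable under interference (Basse et al. 2019; Puelz et al. 2022) and after model selection (Lee et al. 2016). Revealing masked data one step at a time is familiar from interactive multiple testing (Lei and Fithian 2018). We borrow these principles. The new ingredient is a certificate, computed by the matching software itself, that exponentially many permutations all reproduce the match.

## 3 Formal framework and the limits of match-adaptive inference

**3.1 Setup.** There are $N$ units with covariates $X_i$, unobserved covariates $u_i\in[0,1]$, treatments $Z_i$ and outcomes $Y_i=Y_i(Z_i)$. Let $\mathcal F=(\mathbf Y(0),\mathbf Y(1),\mathbf X,\mathbf u)$. Given $\mathcal F$, treatments are independent with
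$$\operatorname{logit}\mathbb P(Z_i=1\mid\mathcal F)=\theta(X_i)+u_i\log\Gamma,\qquad \Gamma\ge1. \tag{1}$$
When $\Gamma=1$ there is no hidden bias, and $\theta$ is the logit of the propensity score $\lambda$.

A match $\mathcal M$ consists of $K$ disjoint sets, each containing one unit from one arm and at least one from the other. It records the members of each set and how many are treated, but not which. We write $\mathcal U$ for the unmatched units together with their treatments.

An *optimal design* is specified by a list of permitted set compositions, distances $d(i,j)\in[0,\infty]$, and a penalty in $[0,\infty]$ for leaving a given unit unmatched in a given arm. These may depend on $\mathbf X$ in any way, but are not fitted to $\mathbf Z$. The design selects the match minimizing the sum of within-set treated–control distances and penalties. This covers pair, multiple-control and full matching, with or without calipers and exact matching constraints. We assume that the optimum is unique for each feasible treatment vector, which a small perturbation of $d$ ensures.

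A treatment vector is *compatible* if it produces the observed $(\mathcal M,\mathcal U)$. The match-adaptive distribution $\mathbb P(\mathbf Z\mid\mathcal M,\mathcal U,\mathcal F)$ is model (1) restricted to the compatible vectors. A matched set is *frozen* if all compatible vectors agree on it.

**3.2 A small example.** Put units U, A, B, C, D at positions $0,5,9,11,15$, give them equal propensity scores, and use squared distance. If B and D are treated, the optimal pairs are A–B and C–D, at cost 32. Either pair can be permuted alone without changing the match. If both are permuted, so that A and C are treated, then U–A and B–C cost only 29.

It is therefore not enough to check the pairs one at a time. But suppose we reveal whether A is treated. If it is, nothing random remains. If it is not, C–D is exactly a fair coin. Our procedure finds such questions automatically.

**3.3 The multivariate match-adaptive test is intractable.**

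**Proposition 1.** *Consider optimal pair matching of all treated units with squared Euclidean distance in $\mathbb R^3$, a constant propensity score, and the difference-in-means statistic. It is NP-hard to distinguish data sets whose one-sided match-adaptive p-value is below $0.01$ from those where it is above $0.99$. Unless NP = RP, no polynomial-time algorithm samples the match-adaptive distribution to within total variation distance $1/4$ on all inputs.*

All proofs are in Appendix A.

## 4 Dealing with $Z$-dependence for any distance: certified randomization inference

**4.1 Options and clones.** An *option* for a matched set is an assignment of treatments to its members with the recorded number of treated units. A set of $n_k$ units has $n_k$ options. A *selection* consists of one option for each set. Together with $\mathcal U$, it determines a treatment vector.

**Definition 1.** For a family $\mathcal A$ of options, the *cloned study* contains the unmatched units and, for each option in $\mathcal A$, a separate copy of the corresponding set with that option's treatments. Distances and penalties are inherited from the original units, except that units in different copies of the same set are at infinite distance. The family is *stable* if the match that keeps each copy as a set, and leaves $\mathcal U$ unmatched, has finite cost and is optimal in the cloned study.

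Stability depends only on $(\mathcal M,\mathcal U,\mathbf X)$. It can be checked by solving one matching problem of the original type, with at most $2N$ units for pairs and at most $N^2$ in general.

**Lemma 1.** *Every subfamily of a stable family is stable. A selection is stable if and only if its treatment vector is compatible.*

One stable family therefore certifies every selection it contains.

**4.2 Revealing treatments until the clones are stable.** Fix an ordering of the options without reference to $\mathbf Z$.

**Algorithm 1**

1. Conduct the match, and let $\mathcal A$ contain all options.
2. If $\mathcal A$ is stable, stop. Return, for each set $k$, the list $L_k$ of its options in $\mathcal A$.
3. Set $\mathcal C=\mathcal A$. Go through the options in order, deleting each from $\mathcal C$ if $\mathcal C$ remains unstable without it.
4. Take the first option in $\mathcal C$ whose set still has at least two options in $\mathcal A$. Ask whether it is the observed assignment for that set.
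5. If the answer is no, delete it from $\mathcal A$. If the answer is yes, delete the other options of its set. Return to step 2.

Step 3 produces a minimal unstable family, so a treatment is questioned only when it takes part in an actual obstruction. We call set $k$ *retained* if $|L_k|\ge2$. In §3.2 the only minimal unstable family is {A treated, C treated}.

**4.3 Implications for hypothesis testing and sensitivity analysis.** Write $\mathbf L=(L_1,\dots,L_K)$. Let $Q_{\mathbf u}$ be the distribution that chooses an option $a\in L_k$ independently for each set, with probability proportional to
$$\exp\Big\{\sum_{i\in\text{set }k}a_i\big(\theta(X_i)+u_i\log\Gamma\big)\Big\}. \tag{2}$$
For any statistic $T$, define
$$P_\Gamma=\sup_{\mathbf u\in[0,1]^N}Q_{\mathbf u}\{\mathbf Z':T(\mathbf Z',\mathbf Y)\ge T(\mathbf Z,\mathbf Y)\}.$$

**Proposition 2.** *For every optimal design and every $\mathcal F$:*

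*(a) After the initial match, Algorithm 1 solves at most $N^2$ matching problems.*

*(b) The treatment vectors that produce the observed output $(\mathcal M,\mathcal U,\mathbf L)$ are exactly the selections in $L_1\times\dots\times L_K$. Hence $\mathbb P(\mathbf Z\in\cdot\mid\mathcal M,\mathcal U,\mathbf L,\mathcal F)=Q_{\mathbf u}$.*

*(c) If $\mathbf Y(1)=\mathbf Y(0)$, then $\mathbb P(P_\Gamma\le\alpha\mid\mathcal M,\mathcal U,\mathcal F)\le\alpha$ for all $\alpha\in(0,1)$.*

Distribution (2) is the one ordinarily *assumed* when matched sets are regarded as fixed, so existing methods apply to the lists $L_k$ without change. Consider pairs and a statistic $\sum_iZ_iq_i(\mathbf Y)$, and label the units so that $q_{k1}\ge q_{k2}$. By Rosenbaum's usual stochastic ordering argument, the supremum is attained by treating unit $k1$ of each retained pair independently with probability
$$\frac{\Gamma e^{\theta(X_{k1})}}{\Gamma e^{\theta(X_{k1})}+e^{\theta(X_{k2})}}.$$
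Algorithm 1 never uses outcomes. It is run once, and confidence sets for an additive effect $\tau$ follow by testing $\mathbf Y-\tau\mathbf Z$.

## 5 Practical considerations

**5.1 Unknown propensity scores.** Optimal matching can produce very distant pairs. Few of them can be retained, because the retained pairs obey a deterministic packing bound. The next result includes squared Mahalanobis distance, after a linear transformation that may depend on $\mathbf X$.

**Proposition 3.** *Consider optimal pair matching with $d(i,j)=|X_i-X_j|^2$, where all $X_i$ lie in a ball of radius $D$ in $\mathbb R^p$. The lengths $\Delta_k=|X_{k1}-X_{k2}|$ satisfy*
$$\sum_{k\text{ retained}}\Delta_k^p\le(4D)^p. \tag{3}$$
*Let $\widehat P_\Gamma$ use an estimate $\hat\theta$, possibly fitted to the same data, and let $\ell$ be the Lipschitz constant of $\hat\theta-\theta$. For every statistic and every outcome vector,*
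$$|\widehat P_\Gamma-P_\Gamma|\le \ell D N^{1/2-1/\max(p,2)}.$$

For a regular, correctly specified logistic regression with $\Gamma=1$, we have $\ell=O_P(N^{-1/2})$. The estimated test is then asymptotically valid in every fixed dimension, without sample splitting. By comparison, Theorem 2 of Pimentel and Huang (2024) fits the propensity score on a much larger external sample.

A model can also be avoided. If $\theta$ is $\ell_0$-Lipschitz and $\Gamma'>\Gamma$, then by (3) at most $\{4D\ell_0/\log(\Gamma'/\Gamma)\}^p$ retained pairs have $\Gamma e^{\ell_0\Delta_k}>\Gamma'$, however large $N$ is. On the other retained pairs, the ordinary paired sensitivity analysis at $\Gamma'$ is valid in finite samples.

**5.2 Extensions to greedy matching and balance constraints.** The proof of Proposition 2 uses only the two properties in Lemma 1, so it extends to other designs.

In *greedy pair matching*, all units are ordered without reference to $\mathbf Z$, and each treated unit in turn takes its nearest remaining control. Assume there are no ties and enough controls. Write options as ordered pairs $(t,c)$. Call $\mathcal A$ stable if each $(t,c)\in\mathcal A$ has $d(t,c)<d(t,c')$ whenever $c'$ is unmatched, or $(t',c')\in\mathcal A$ belongs to another pair and $t'$ comes after $t$. This property passes to subfamilies. For a selection it is equivalent to compatibility, by induction along the order.

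In pair matching with *fine or refined balance* (Pimentel et al. 2015), the objective has an extra, possibly infinite, term. This term is a function of the treated-minus-control counts of matched units in each category. First reveal the treatments in all pairs that straddle two categories, and include these pairs, as observed, in every cloned study and its reference match. Copies of the other pairs contribute zero to every count, so the proof of Lemma 1 applies unchanged.

## 6 How much of the study is retained?

Suppose now that units are independent and identically distributed, with no hidden bias. Let $X$ have a density $f$, bounded above and away from zero, on a compact convex set $\Omega\subset\mathbb R^p$ with nonempty interior. Let $\lambda$ be measurable and bounded away from 0 and 1. We use $d(i,j)=|X_i-X_j|^2$, which covers any fixed Mahalanobis matrix, so optima are almost surely unique.

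For pair matching we assume $\mathbb E\lambda(X)<1/2$ and match every treated unit. No pairs are formed if treated units outnumber controls. Full matching uses all units and does not restrict set sizes.

A test $\phi(\mathbf Z,\mathbf Y,\mathbf X)$ is *match-conditional* of level $\alpha$ if $\mathbb E\{\phi(\mathbf Z,\mathbf y,\mathbf X)\mid\mathcal M,\mathcal U,\mathbf X\}\le\alpha$ for every fixed $\mathbf y$. It may use the true $\lambda$ and unlimited computation. The match-adaptive test and our test are both examples.

**6.1 Where conditional tests have power.** Put $f_1=\lambda f$ and $f_0=(1-\lambda)f$. The population version of pair matching minimizes $\int|x-y|^2\,d\pi$ over measures $\pi$ on $\Omega^2$ with first marginal $f_1$ and second marginal at most $f_0$. This is a partial transport problem (Figalli 2010), and it has a unique solution $\pi^*$.

**Definition 2.** The *saturated region* is
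$$\mathcal S=\{z\in\Omega:(z-x)\cdot(z-y)<0\text{ for some }(x,y)\in\operatorname{supp}\pi^*\}.$$

Thus $\mathcal S$ is the part of $\Omega$ covered by open balls that have a population pair as a diameter. It is a multivariate counterpart of the region of exhausted controls in Sävje (2022). It is empty if $\lambda\le1/2$ everywhere. Lemma 3 shows that it contains almost all of $\{\lambda>1/2\}$, and that $\{\lambda<1/2\}\setminus\mathcal S$ always has positive volume.

**Proposition 4.**

*(a) Under optimal pair matching, let $A\subset\mathcal S$ be compact. With probability tending to one, the treatments of all units in $A$ can be recovered from $(\mathcal M,\mathcal U,\mathbf X)$. If treatment has no effect outside $A$, every match-conditional test has limiting power at most $\alpha$, however large the effects in $A$ are.*

*(b) Under optimal pair matching, let $A\subset\{\lambda<1/2\}\setminus\mathcal S$ be a Borel set of positive volume. There is $c>0$ such that, with probability tending to one, Algorithm 1 retains at least $cN$ pairs lying in $A$.*

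*(c) Under optimal full matching, the conclusion of (b) holds for every Borel set $A\subset\Omega$ of positive volume.*

When $\mathbb P\{\lambda(X)=1/2\}=0$, the regions in (a) and (b) cover $\Omega$ up to a null set. Algorithm 1 therefore keeps a positive fraction of the pairs everywhere except where the match itself discloses treatment.

**6.2 How much power they have.** Consider pair matching. Let $R$ be the number of retained pairs, $R^*\ge R$ the number of pairs that are not frozen, and $n_1=N\,\mathbb E\lambda(X)$. Suppose that
$$Y_i(z)=\mu(X_i)+\tau z+\sigma\xi_i,\qquad\tau>0,$$
where $\mu$ is continuous and the $\xi_i$ are independent standard normal variables, independent of $(\mathbf X,\mathbf Z)$. Our test uses the difference in means. Let $z_\alpha$ be the upper $\alpha$ quantile of the standard normal distribution $\Phi$.

Let $\kappa_p$ be the volume of a unit ball in $\mathbb R^p$ divided by the volume of the union of two unit balls whose centers are one unit apart. This is the classical limiting proportion of mutual nearest neighbors (Cox 1981).

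**Proposition 5.**

*(a) For every $N\ge3$, every match-conditional test has power at most $\mathbb E\,\Phi\big(\tau\sqrt{R^*/2}\,/\sigma-z_\alpha\big)$. Moreover,*
$$\mathbb E(R^*-R)\le C\,n_1\sup_x\lambda(x),$$
*where $C$ depends only on $\Omega$ and the bounds on $f$.*

*(b) Let $\lambda=\epsilon_N\lambda_0$, with $\lambda_0$ positive and continuous, $\epsilon_N\to0$ and $N\epsilon_N\to\infty$. Then $R/n_1$ and $R^*/n_1$ converge in probability to $\kappa_p$. If $\tau=t\sigma\sqrt{2/n_1}$, our test has limiting power*
$$\Phi\big(t\sqrt{\kappa_p}-z_\alpha\big),$$
*and no match-conditional test has more.*

*(c) Let $\tau$ and a continuous $\lambda$ be fixed. Let $H\sim N(\tau,2\sigma^2)$ and $\tilde\Gamma=(\mathbb E|H|+\tau)/(\mathbb E|H|-\tau)$. Then $P_\Gamma\to0$ in probability if $\Gamma<\tilde\Gamma$, and $P_\Gamma\to1$ if $\Gamma>\tilde\Gamma$.*

An exactly matched experiment with $n_1$ pairs has limiting power $\Phi(t-z_\alpha)$. We have $\kappa_1=2/3$, $\kappa_2\approx0.62$, $\kappa_3=16/27$, and $\kappa_p\to1/2$. Even with abundant controls, then, conditioning on the match costs between one third and one half of the pairs, and our additional conditioning costs nothing further.

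The threshold $\tilde\Gamma$ is the design sensitivity (Rosenbaum 2004) of the same statistic in an exactly matched study. In large samples, no robustness to hidden bias is lost.

## 7 Discussion

The conditional distribution of treatment after multivariate optimal matching is intractable, but exact conditional inference is not. An investigator can keep a standard design and apply standard tests and sensitivity analyses to the part of it that Algorithm 1 certifies.

Proposition 4 also bears on the choice of design. Propensity scores above one half are common: in the application of Pimentel and Yu (2024), the upper quartile among treated women is 0.56. In such populations, conditional inference after quadratic pair matching is blind to effects among those most likely to be treated. Full matching does not have this limitation.

Several questions remain. Our guarantees do not cover a matching distance that is itself fitted to $\mathbf Z$, and the results of §6 assume a fixed Mahalanobis matrix. We prove optimal power only when controls are abundant. Otherwise the constant in Proposition 4 may be small, and it may help to let groups of sets switch together, as the connected components of Pimentel and Yu do. We also leave open the complexity of the match-adaptive test with two covariates.

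## A Proofs of main results

### A.1 Supporting lemmas for proofs

We identify units with their locations when convenient. Positive constants $c,C$ may change from line to line. We use three standard facts.

**(F1)** If $(t,c)$ and $(t',c')$ are treated–control pairs in an optimal match with squared distance, then $(t-t')\cdot(c-c')\ge0$. Otherwise exchanging the controls would lower the cost.

**(F2)** Two pair matches of the same treated units differ by disjoint alternating cycles and paths, which can be switched separately. Each path starts at a control unused by the first match and contains no other such control.

**(F3)** By linear programming duality (Schrijver 2003, Chapters 17–19), a pair match of all treated units is optimal if and only if there are prices $\nu_c\ge0$, zero on unmatched controls, such that each treated unit's own control minimizes $d(t,c)+\nu_c$. With positive distances, optimal full matches are the minimum-cost edge covers of the treated–control graph. A full match is optimal if and only if there are $\nu_i\ge0$, summing to its cost, with $\nu_t+\nu_c\le d(t,c)$ for all treated $t$ and controls $c$.

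*Proof of Lemma 1.* Let $\mathcal A'\subset\mathcal A$ with $\mathcal A$ stable. The reference match for $\mathcal A'$ has finite cost. If it could be improved, adding the intact copies for $\mathcal A\setminus\mathcal A'$ would improve the reference match for $\mathcal A$, which is impossible. The cloned study of a selection is the original study under the corresponding treatment vector, so the second claim follows from uniqueness of the optimum. ∎

The remaining lemmas use the setting of §6. For pair matching, let $\rho(x)$ be the distance from $x$ to the nearest unmatched control, with $\rho=\infty$ if at least half the units are treated. Call a matched pair *shielded* if its members are mutual nearest neighbors among all units, and every other matched unit $b$ is at distance at least $\rho(b)$ from both.

**Lemma 2.** *(a) In pair matching, every shielded pair is retained.*

*(b) In full matching, let $i,j$ have opposite treatments, and let $\mathcal M'$ be the optimal match of the other units. Let $s_b$ be the diameter of the set of $\mathcal M'$ containing $b$. If*
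$$\min(|b-i|^2,|b-j|^2)\ge s_b^2+|i-j|^2/2\quad\text{for all }b\ne i,j,$$
*then $\{i,j\}$ is a set of the optimal match and is retained.*

*Proof.* It suffices to show that adding options of the pair to any stable family of options of other sets preserves stability. No minimal unstable family then contains an option of the pair, so the pair is never questioned.

(a) Take prices for the stable family from (F3), and give the new controls price zero. Each old treated copy $t$ already has distance plus price at most $\rho(t)^2$, so it does not prefer a new control. Each new treated copy has its nearest permitted control at price zero. Hence (F3) holds for the enlarged family.

(b) The variables in (F3) satisfy $\nu_b\le s_b^2$, both for $\mathcal M'$ and for any stable family of its options. Give each new unit the value $|i-j|^2/2$. All constraints hold, and the sum increases by exactly the added cost. This shows both that adding $\{i,j\}$ to $\mathcal M'$ is optimal and that stability is preserved. ∎

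**Lemma 3.** *The population problem has a unique solution $\pi^*$. Its second marginal has density $g$, equal to $f_0$ almost everywhere on $\mathcal S$ and to $f_1$ almost everywhere off $\mathcal S$. Almost surely, $\pi_N=N^{-1}\sum_{\text{pairs}}\delta_{(t,c)}$ converges weakly to $\pi^*$. For each Borel set $A$, the number of unmatched controls in $A$, divided by $N$, converges almost surely to $\int_A(f_0-g)$.*

*Proof.* A solution exists by weak compactness. We use Brenier's (1991) theorem in the following form: an optimal quadratic coupling of two compactly supported measures, the first having a density, is supported in the subdifferential of a finite convex function $\varphi$, and so is concentrated on the graph of $\nabla\varphi$. Every solution is an optimal coupling of its own marginals. The average of two solutions is a solution and hence lies on a graph, so the two coincide.

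Suppose $z\in\mathcal S$, with $(x,y)$ as in Definition 2. Then $|x-z|<|x-y|$. If every neighborhood of $z$ had spare control mass, redirecting a little mass from near $(x,y)$ to near $(x,z)$ would lower the cost. So $g=f_0$ almost everywhere on $\mathcal S$.

Next let $x\notin\mathcal S$ be an interior point at which $\varphi$ is differentiable. For a unit vector $e$ and small $s>0$, choose $(x+se,y_s)\in\operatorname{supp}\pi^*$. This is possible because the support projects onto $\Omega$. Since $x\notin\mathcal S$, we have $e\cdot(y_s-x)\ge0$. As $s\to0$, $y_s\to\nabla\varphi(x)$. Since $e$ is arbitrary, $\nabla\varphi(x)=x$.

The second marginal also has a density, so $\pi^*$ lies on a graph over its second coordinate too. Because $f_1>0$, that graph must be the identity almost everywhere off $\mathcal S$. Thus $g=f_1$ there.

By the law of large numbers, almost surely every weak limit of $\pi_N$ is feasible. To bound its cost, partition $\Omega$ into finitely many cells $B_j$ of diameter at most $\delta$. For large $N$ we can pair $\lfloor(1-\delta)N\pi^*(B_j\times B_l)\rfloor$ treated units in $B_j$ with controls in $B_l$, simultaneously for all $j,l$. Pair the remaining treated units arbitrarily. The cost divided by $N$ exceeds that of $\pi^*$ by at most $C\delta+o(1)$. Every limit is therefore optimal and equals $\pi^*$.

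For the last claim, approximate $1_A$ in $L^1(f)$ by continuous functions. The empirical measure of the unmatched controls is dominated by that of all units, so the law of large numbers controls the approximation error. ∎

In particular, $f_1\le f_0$ almost everywhere off $\mathcal S$, and $\int_{\Omega\setminus\mathcal S}(f_0-f_1)=1-2\mathbb E\lambda(X)>0$, as claimed in §6.1.

**Lemma 4.** *There are $\epsilon_0,c,C>0$, depending only on $\Omega$ and the bounds on $f$, such that if $\sup\lambda\le\epsilon_0$, then*
$$\mathbb P\{\rho(y)\ge r\}\le Ce^{-cNr^p}\qquad(y\in\Omega,\ 0<r\le\operatorname{diam}\Omega).$$
*The same bound holds given that two specified units are treated and have specified locations.*

*Proof.* We may assume $Nr^p\ge1$. The event $\rho=\infty$ has probability at most $Ce^{-cN}$. Otherwise, each treated unit $t$ is within $\rho(t)$ of its control.

Suppose $\rho(y)\ge r$, and start from $y_0=y$. If a control in the open ball $B(y_j,\rho(y_j))$ is paired with a treated unit $t$ such that $|t-y_j|>3\rho(y_j)$, set $y_{j+1}=t$. Then $\rho(t)>|t-y_j|-\rho(y_j)$, so
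$$\rho(y_{j+1})>2\rho(y_j),\qquad|y_{j+1}-y_j|<\tfrac32\rho(y_{j+1}).$$
Since $\rho$ is bounded, the process stops at a point $y'$ with $\rho(y')\ge r$ and $|y'-y|\le3\rho(y')$.

Choose $s=2^lr$, $l\ge0$, with $s\le\rho(y')<2s$. All controls in $B(y',s)$ are matched to treated units in $B(y,12s)$. Fix in advance an $(s/4)$-net of $\Omega\cap B(y,6s)$ with boundedly many points. For some net point $z$, the number of controls in $B(z,s/2)$ is then at most the number of treated units in $B(y,12s)$.

By convexity of $\Omega$, the first count is binomial with mean at least $c(N-2)s^p$. The second is at most two plus a binomial with mean at most $C\epsilon_0Ns^p$. For small $\epsilon_0$, Chernoff's bound gives probability at most $Ce^{-cNs^p}$. Sum over the net and over $l$. ∎

### A.2 Proof of Proposition 1

*Step 1: encoding a graph.* Let $\mathcal H$ be a graph on $\{1,\dots,m\}$. Place units at the following sites of $\mathbb Z^3$.

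- For each $i$: a pair $a_i=(2i,2i,1)$, $b_i=(2i,2i,0)$, and an unmatched control at $(2i,2i,2)$.
- For each $i<j$: a pair $r_{ij}=(2j-1,2i,0)$, $r'_{ij}=(2j,2i,0)$, and an unmatched control at $(2j,2i,-1)$.
- For each $i<j$: a pair $c_{ij}=(2j,2i,1)$, $c'_{ij}=(2j,2i+1,1)$, and an unmatched control at $(2j,2i+1,2)$.

Let $\mathcal M$ consist of these $K$ pairs. The lattice edges that touch paired units are of four kinds:

- edges along the rows $b_i,r_{i,i+1},r'_{i,i+1},\dots,r'_{im}$;
- edges along the columns $c_{1j},c'_{1j},\dots,c'_{j-1,j},a_j$;
- the vertical edges $a_ib_i$ and $r'_{ij}c_{ij}$;
- one edge from each unmatched control to its $a_i$, $r'_{ij}$ or $c'_{ij}$.

An edge from an unmatched control has weight $1$ if it ends at some $a_i$, and $-1$ if it ends at a primed unit. The edge $c'_{j-1,j}a_j$ has weight $-2$. The edge $r'_{ij}c_{ij}$ has weight $2$ when $ij\notin\mathcal H$. All other weights are zero.

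To realize these weights, move each site $s$ to $s+\delta g(s)$, where $\delta=1/(100K)$. Here $g_l(s)$ is half the total weight of the edges preceding $s$ on its line in coordinate direction $l$. Each $|g_l(s)|\le1$. A lattice edge of weight $w$ then has squared length between $1+\delta w$ and $1+\delta w+9\delta^2$, and all other squared distances exceed $3/2$.

Consequently, any match using a non-lattice edge costs more than $\mathcal M$. Among matches using only lattice edges, a strictly smaller total weight gives a strictly smaller cost.

*Step 2: the compatible vectors.* Consider any selection. If a primed unit is treated, pairing it with its unmatched control improves $\mathcal M$. So suppose all primed units are controls, and call $i$ *active* when $a_i$ is treated.

Direct the edges of $\mathcal M$ from treated to control, and the other treated–control edges from control to treated. The sum of the first two lattice coordinates never decreases along a directed edge, and no directed cycle is purely vertical. So there are no alternating cycles.

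An alternating path must enter an active $a_i$, with weight 1. It continues along row $i$, may turn into a column $j$, and can leave that column only through an active $a_j$, after which the pattern repeats. A complete passage from $a_i$ to $a_j$ has weight $-2$ if $ij\in\mathcal H$ and $0$ otherwise. An incomplete passage has nonnegative weight.

By (F2), $\mathcal M$ is the unique optimum if the active vertices are independent in $\mathcal H$, and is strictly suboptimal otherwise. The match-adaptive distribution is therefore uniform on the independent sets of $\mathcal H$, however ties elsewhere are broken.

*Step 3: the p-value.* We reduce from the NP-hard problem of deciding whether a graph $\mathcal G$ on $v$ vertices has an independent set of size $k\ge1$. The amplification is of the kind used by Jerrum et al. (1986).

Put $h=2v+20$. Form $\mathcal H$ by replacing each vertex with $h$ mutually nonadjacent twins. Add an independent set $I$ of $hk-h/2$ further vertices, each adjacent to all the twins. Let the observed active set be $I$. Give $a_i$ outcome 1 for $i\in I$ and outcome $m$ for a twin. All other outcomes are zero.

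If $n$ is the number of nonempty independent sets of twins, the p-value is $(1+n)/(2^{|I|}+n)$. When $\mathcal G$ has an independent set of size $k$, we have $n\ge2^{hk}-1$, and the p-value exceeds $0.99$. Otherwise $n\le2^{v+h(k-1)}$, and it is at most $2^{-9}$.

A sampler with total variation error at most $1/4$ would distinguish these cases by repeated sampling. This would give NP ⊆ BPP, and hence NP = RP. ∎

### A.3 Proof of Proposition 2

The family $\mathcal A$ always contains the observed selection, which is stable. If every option in $\mathcal C$ were the only remaining option of its set, $\mathcal C$ would be contained in that selection and would be stable by Lemma 1. So step 4 is always possible.

Each round deletes an option. There are thus at most $N-1$ rounds, each with at most $N+1$ stability checks, followed by one final check. This proves (a).

Any vector producing the observed output belongs to $\prod_kL_k$. Conversely, take $\mathbf z'\in\prod_kL_k$. Its selection is contained in the final stable family, so by Lemma 1 it produces the same $(\mathcal M,\mathcal U)$.

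The runs of Algorithm 1 on $\mathbf Z$ and $\mathbf z'$ therefore start identically. Suppose they agree up to a question about an option $a$ of set $k$. If $\mathbf Z$ answers no, then $a\notin L_k$, so $\mathbf z'$ answers no. If $\mathbf Z$ answers yes, then $L_k=\{a\}$, so $\mathbf z'$ answers yes. By induction the runs coincide.

Restricting the product distribution (1) to $\prod_kL_k$ gives (2), which proves (b).

Under the sharp null hypothesis, $\mathbf Y$ is fixed given $\mathcal F$. By (b), the tail probability computed with the true $\mathbf u$ is a valid p-value given $(\mathcal M,\mathcal U,\mathbf L,\mathcal F)$, and $P_\Gamma$ is at least as large. Averaging over $\mathbf L$ proves (c). ∎

### A.4 Proof of Proposition 3

Center the ball at the origin, and write the members of retained pair $k$ as $m_k\pm v_k$. All four assignments of any two retained pairs are compatible, so (F1) gives $|m_k-m_l|^2\ge|v_k\pm v_l|^2$ for both signs. Averaging,
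$$|m_k-m_l|^2\ge|v_k|^2+|v_l|^2\ge(|v_k|+|v_l|)^2/2.$$
The open balls $B(m_k,|v_k|/\sqrt2)$ are therefore disjoint. Since $|m_k|^2+|v_k|^2\le D^2$, they lie in $B(0,D\sqrt{3/2})$. Comparing volumes gives $\sum\Delta_k^p\le(2\sqrt3D)^p$, which implies (3).

It follows that $\sum\Delta_k^2\le16D^2N^{1-2/\max(p,2)}$, by Hölder's inequality when $p\ge2$ and directly when $p=1$.

For any $\mathbf u$, replacing $\theta$ by $\hat\theta$ changes the log odds in pair $k$ by at most $\ell\Delta_k$. The Kullback–Leibler divergence between the two product distributions is thus at most $\ell^2\sum\Delta_k^2/8$. By Pinsker's inequality their total variation distance is at most $\ell(\sum\Delta_k^2)^{1/2}/4$. This bound holds for each data set and uniformly in $\mathbf u$, so it also bounds the difference of the suprema. ∎

### A.5 Proof of Proposition 4

**Part (a).** Define the compact set
$$\Pi=\{(x,y)\in\Omega^2:(x-x')\cdot(y-y')\ge0\text{ for all }(x',y')\in\operatorname{supp}\pi^*\}.$$
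By Lemma 3, almost surely every point of $\operatorname{supp}\pi^*$ is a limit of sample pairs. By (F1), every limit point of sample pairs then belongs to $\Pi$. Hence the largest distance from a sample pair $(t,c)$ to $\Pi$ tends to zero.

Suppose both $(x,y)$ and $(y,x)$ belong to $\Pi$. Put $m=(x+y)/2\in\Omega$ and choose $(m,w)\in\operatorname{supp}\pi^*$. Adding
$$(x-m)\cdot(y-w)\ge0\qquad\text{and}\qquad(y-m)\cdot(x-w)\ge0$$
gives $x=y$. But $(x,x)\in\Pi$ means precisely that $x\notin\mathcal S$.

By compactness, $\operatorname{dist}((x,y),\Pi)+\operatorname{dist}((y,x),\Pi)$ is therefore bounded away from zero on $A\times\Omega$. Orient each matched pair in whichever direction is closer to $\Pi$. With probability tending to one, this is correct for every pair with a member in $A$. Treatments of unmatched units are recorded in $\mathcal U$.

Call the reconstruction $\widehat{\mathbf Z}$, and put $y_i=Y_i(\widehat Z_i)$. The vector $\mathbf y$ is fixed given $(\mathcal M,\mathcal U,\mathcal F)$, so $\mathbb E\phi(\mathbf Z,\mathbf y,\mathbf X)\le\alpha$. If there are no effects outside $A$, then $\mathbf y=\mathbf Y$ with probability tending to one. The power is thus at most $\alpha+o(1)$.

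**Part (b).** We show that a shielded pair can be inserted at order $N$ locations without disturbing the match, and deduce that order $N$ such pairs are already present. This type of counting is familiar from pattern theorems (Kesten 1963). Put $q=2p+2$, and consider sample sizes $n=N+jq$ with $j$ fixed.

*Step 1: room for unused controls.* Let $V$ be the set of $y\in\Omega$ such that the current pairs remain optimal in the study consisting of the paired units and one extra control at $y$. This set depends only on the paired units. By (F2), the pairs remain optimal with any finite collection of extra controls if and only if all of them lie in $V$.

By Lemma 3, there is $\zeta>0$ such that at least $\zeta n$ unmatched controls lie in $A$ with probability tending to one. Suppose a fixed set $J$ of $\lceil\zeta n\rceil$ indices consists of such controls. Removing $J$ then leaves $V$ unchanged, and all units in $J$ lie in $V\cap A$. The set $V$ computed without $J$ is independent of the units in $J$. For small $\eta_1$, a union bound over $J$ therefore gives
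$$\mathbb P\{\operatorname{vol}(V\cap A)<\eta_1\}\le o(1)+2^n(\eta_1\sup f)^{\zeta n}\to0.$$
Fix such an $\eta_1$, and work on the event that $W=V\cap A$ has volume at least $\eta_1$.

*Step 2: places for a shielded pair.* Use a grid of cubes of side $a=\delta N^{-1/p}$. At most $Ca^{-p}$ cubes meet $\Omega$. So in at least $\eta_1a^{-p}/2$ cubes, $W$ occupies a fraction at least $\eta=\eta_1/(2C)$.

Fix an integer $r>12p^2/\eta$. At most $n(2pr+3)^p$ cubes are within distance $pra$ of a sample unit. For small enough $\delta$, at least $cN$ of the cubes just found are farther than $pra$ from every unit. Call these cubes *available*.

Divide an available cube into $r^p$ subcubes of side $b=a/r$. Call a subcube *heavy* if $W$ occupies a fraction at least $\eta/2$ of it. At least $\eta r^p/2$ subcubes are heavy. At most $6p^2r^{p-1}$ of these are among the first or last $3p$ heavy subcubes in some axis-parallel row. By the choice of $r$, some heavy subcube therefore has another heavy subcube at least $3p$ steps away in each of the $2p$ axis directions.

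Insert one treated unit and one control in this central subcube, and one control in each of the $2p$ outer subcubes, all at points of $W$. The two central units are mutual nearest neighbors.

Let $x$ be either central unit and $y$ an old unit. Some axis direction has inner product at least $p^{-1/2}$ with $(y-x)/|y-x|$. The outer control $w$ in that direction satisfies
$$(y-x)\cdot(w-x)\ge(3\sqrt p-\sqrt p)\,b\,|y-x|\ge2b|y-x|.$$
Since $|y-x|>pra$,
$$|y-w|^2\le|y-x|^2-4b|y-x|+pa^2<|y-x|^2. \tag{4}$$

All the new controls lie in $V$, so they cannot lower the cost of matching the old treated units. The new treated unit cannot do better than its central control. The new optimum is therefore the old match together with the central pair, which is shielded by (4).

*Step 3: counting.* Call a grid cube *marked* if both of the following hold.

- It contains exactly $q$ units: $2p$ unmatched controls, and a matched pair of mutual nearest neighbors lying in $A$.
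- Every unit outside the cube is closer to one of those controls than to both members of the pair.

Let $G_n$ count the marked cubes in a sample of size $n$. The insertion in Step 2 marks its own cube and cannot cause any other cube to become marked.

Given the first $n$ units, the probability that $q$ further units form such an insertion is at least $cN\cdot N^{-q}$, on the event of Step 1. By exchangeability, uniformly in $k\ge0$,
$$\begin{aligned}(k+1)\,\mathbb P(G_{n+q}\le k+1)&\ge\binom{n+q}{q}\,\mathbb P(\text{the last $q$ units fill a marked cube},\ G_{n+q}\le k+1)\\&\ge c_1N\{\mathbb P(G_n\le k)-o(1)\},\end{aligned}$$
where $c_1>0$ does not depend on $j$.

Start with $n=N$ and $k=c_1N/4$, and iterate a fixed number $l$ of times. This gives $\limsup_N\mathbb P(G_N\le c_1N/4)\le2^{-l}$ for every $l$. Lemma 2(a) completes the proof.

**Part (c).** Shrinking $A$, assume it has positive distance from the boundary of $\Omega$. Use a grid of side $h=N^{-1/p}$ and a constant $M\ge10\sqrt p$. Call a cube $E$ with center $x$ *good* if:

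1. The ball $B(x,Mh)$ contains exactly two units, one from each arm, both in $E\cap A$.
2. Every $y\in\Omega$ with $|y-x|\ge Mh$ has units of both arms within distance $|y-x|/8$.

We first show that the central pair of a good cube is retained. Consider the optimal full match of the other units, and let $r_a$ be the distance from a unit $a$ to its nearest unit of the opposite arm. By condition 2, $r_a\le|a-x|/8$.

An edge $ab$ of this match has squared length at most $r_a^2+r_b^2$, since otherwise it could be replaced in the edge cover by two edges of smaller total cost. The set containing a unit $b$ therefore has diameter $s_b\le3\max_a r_a$, the maximum being over that set. Hence $s_b\le3(|b-x|+s_b)/8$, that is, $s_b\le3|b-x|/5$. The central units are within $|b-x|/20$ of $x$, so Lemma 2(b) applies.

It remains to count the good cubes. Given condition 1, the other units are independent draws from outside $B(x,Mh)$. For each $s=2^jMh$, condition 2 holds on $s\le|y-x|<2s$ whenever each of a bounded number of regions contains both arms. These regions can be taken inside $\Omega\setminus B(x,Mh)$ with volume at least $cs^p$. Condition 2 thus fails with probability at most $\sum_{j\ge0}C\exp(-c2^{jp}M^p)$, which is below $1/2$ for large $M$.

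With $M$ fixed, condition 1 has probability at least $c\{N\operatorname{vol}(E\cap A)\}^2$. Summing over the $O(N)$ cubes and using the Cauchy–Schwarz inequality, the expected number of good cubes is at least $cN$.

Now impose condition 2 only for $|y-x|\le h\log^2N$. This can only increase the count. With probability tending to one it leaves the count unchanged, because every point of $\Omega$ then has both arms within distance $h\log^2N/8$. Replacing one unit changes the modified count by $O(\log^{2p}N)$. Its variance is therefore $o(N^2)$ by the Efron–Stein inequality, and the result follows. ∎

### A.6 Proof of Proposition 5

**Part (a).** Condition on $(\mathcal M,\mathcal U,\mathbf X)$. Put $w_i=1/2$ for units in pairs that are not frozen, and $w_i=Z_i$ for all other units. These numbers are fixed by the conditioning.

Compare the true model with the model in which $\mathbf Z$ has the same distribution but $Y_i=\mu(X_i)+\tau w_i+\sigma\xi_i$. In the second model $\mathbf Y$ is independent of $\mathbf Z$, so a match-conditional test rejects with probability at most $\alpha$. Under that model the log likelihood ratio is $N(-s^2/2,s^2)$, where
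$$s^2=\frac{\tau^2}{\sigma^2}\sum_i(Z_i-w_i)^2=\frac{\tau^2R^*}{2\sigma^2}$$
for every compatible $\mathbf Z$. The Neyman–Pearson lemma bounds the conditional power by $\Phi(s-z_\alpha)$.

For the second claim put $\epsilon=\sup\lambda$. We may assume $\epsilon\le\epsilon_0$, since otherwise the claim holds with $C=1/\epsilon_0$. Let $s_i$ be the distance from $i$ to its nearest neighbor. Call a treated unit $i$ *crowded* if some other treated unit $t$ has $|t-i|\le3\rho(t)+2s_i$.

Given that $i$ and $t$ are treated and located at $x$ and $y$, this requires $\rho(y)\ge|x-y|/6$ or $s_i\ge|x-y|/4$. By Lemma 4 and the lower bound on $f$, its probability is at most $Ce^{-cN|x-y|^p}$. Integrating against $N^2f_1(x)f_1(y)$ shows that the expected number of crowded units is at most $C\epsilon n_1$.

Suppose a treated unit $i$ is not crowded. Let $j$ be its nearest neighbor, and $j'$ the nearest neighbor of $j$. Then $i,j,j'$ are all farther than $3\rho(t)$ from every other treated unit $t$. The control $c$ of such a unit satisfies $|c-t|\le\rho(t)$ and $\rho(c)\le2\rho(t)$. So neither $j$ nor $j'$ belongs to the pair of another treated unit, and optimality pairs $i$ with $j$. There are two cases.

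- If $j'\ne i$, then $j'$ is an unmatched control closer to $j$ than $i$ is. No compatible vector treats $j$, so the pair is frozen.
- If $j'=i$, the same inequalities show that the pair is shielded, and hence retained.

Let $B$ count the treated units that belong to a pair of mutual nearest neighbors. We have shown that $R^*-R$, $|R-B|$ and $|R^*-B|$ are each at most the number of crowded units. This proves (a).

**Part (b).** Write $B=\sum_iZ_iI_i$, where $I_i$ indicates that $i$ has a mutual nearest neighbor. With $O_{xy}=B(x,|x-y|)\cup B(y,|x-y|)$,
$$\mathbb P(I_1=1\mid X_1=x)=(N-1)\int f(y)\Big(1-\int_{O_{xy}}f\Big)^{N-2}dy.$$
Rescale $y-x$ by $\{Nf(x)\}^{1/p}$. At interior Lebesgue points of $f$, the expression tends to $\int\exp(-\omega_p|w|^p/\kappa_p)\,dw=\kappa_p$, where $\omega_p$ is the volume of the unit ball. Hence $\mathbb EB/n_1\to\kappa_p$.

Moving one point changes a bounded number of the $I_i$. The Efron–Stein inequality therefore gives $\operatorname{Var}\sum_i\lambda(X_i)I_i\le CN\epsilon_N^2$, and so $\operatorname{Var}B\le n_1+CN\epsilon_N^2=o(n_1^2)$. By the bounds in the proof of (a), $R/n_1$ and $R^*/n_1$ both tend to $\kappa_p$. The upper bound on power follows.

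For attainment, condition on $(\mathcal M,\mathcal U,\mathbf L,\mathbf X)$. All sums below are over retained pairs. By Proposition 2, the signs $S_k=Z_{k1}-Z_{k2}$ are independent with means $b_k=\tanh[\{\theta(X_{k1})-\theta(X_{k2})\}/2]$. The outcome differences are
$$H_k=Y_{k1}-Y_{k2}=m_k+\tau S_k+\sqrt2\sigma\xi'_k,$$
where $m_k=\mu(X_{k1})-\mu(X_{k2})$ and the $\xi'_k$ are independent standard normal variables.

The functions $\theta$ are uniformly equicontinuous in $N$, and $R\to\infty$. So by (3), the averages of $b_k^2$ and $m_k^2$ tend to zero.

The reference distribution of $\sum S'_kH_k$ has mean $\sum b_kH_k$ and variance $\sum(1-b_k^2)H_k^2=2\sigma^2R\{1+o_P(1)\}$. It is asymptotically normal because $\max_kH_k^2=o_P(R)$. The centered observed statistic is
$$\sum(S_k-b_k)m_k+\sqrt2\sigma\sum(S_k-b_k)\xi'_k+\tau\sum(1-b_kS_k).$$
After division by $\sigma\sqrt{2R}$, the three terms converge to $0$, $N(0,1)$ and $t\sqrt{\kappa_p}$ respectively. This proves (b).

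**Part (c).** By Proposition 4(b), $R\to\infty$ in probability, so the averages of $b_k^2$ and $m_k^2$ again vanish. Thus $R^{-1}\sum S_kH_k\to\tau$ and $R^{-1}\sum|H_k|\to\mathbb E|H|$ in probability.

Under the least favorable distribution of §4.3, $S'_k$ has the sign of $H_k$ with probability $\Gamma/(1+\Gamma)+O(|b_k|)$. The mean of $R^{-1}\sum S'_kH_k$ therefore tends to $\mathbb E|H|\,(\Gamma-1)/(\Gamma+1)$, and its variance is $O_P(1/R)$. This limit is below $\tau$ when $\Gamma<\tilde\Gamma$ and above it when $\Gamma>\tilde\Gamma$. Chebyshev's inequality completes the proof. ∎
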